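\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,microtype,hyperref}
\usepackage{enumitem}
\setlist[itemize]{label=--}
\setlist[enumerate]{label=(\arabic*)}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\F}{\mathbb{F}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Dir}{\mathcal{E}}
\newcommand{\NC}{\mathsf{NC}}
\newcommand{\PP}{\mathsf{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\key}{\mathsf{key}}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\res}{res}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\Enc}{Enc}
\DeclareMathOperator{\Tr}{Tr}

\title{Reaching a Constant Residual in\\ Belief Propagation Is P-Complete}
\author{Claude}
\date{Autonomous unpublished manuscript}

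\begin{document}
\maketitle

\begin{abstract}
Priority-based schedules make belief propagation efficient on one processor, and much work has gone into keeping this efficiency on many. The known guarantees for relaxed parallel schedules concern trees. We ask whether any parallel algorithm can have such a guarantee on graphs with cycles.

We give a constant $\eps>0$ and a class of bounded-degree Ising models, with all parameters in $[-1,1]$, on which a vertex-based residual schedule brings every residual down to $\eps$ in $O(n)$ updates, while finding \emph{any} messages with this property is $\PP$-complete. If one-way permutations secure against polynomial-size circuits exist, then even an algorithm with polynomial work and depth $n^{1-\Omega(1)}$ would give a polynomial parallel speedup for all Boolean circuits whose width is a sufficiently small power of their depth. The main ingredient is a gadget that amplifies a weak signal when the signal comes with a probabilistically checkable proof. The results are worst-case: the degree bound is large, $\eps$ is small, and the hard instances contain expanders.
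\end{abstract}

\section{Introduction}

\emph{Belief propagation}~\cite{Pearl} is a standard heuristic for inference on graphical models. It stores two messages on every edge and repeatedly recomputes a message from the adjacent ones. The \emph{residual} of a message is the amount by which recomputing would change it. Implementations usually stop when all residuals are at most a fixed threshold $\eps$, and we call such a state an \emph{$\eps$-fixed point}. This paper is about the parallel time needed to reach one.

\paragraph{Parallelizing belief propagation.}
Updating messages with large residuals first often saves a great deal of work~\cite{EMK}, but it puts the updates in a sequential order. Several methods try to recover parallelism, by using larger tasks~\cite{GLG}, batches of updates~\cite{Merwe}, or relaxed priority queues~\cite{AAK}.

Aksenov, Alistarh and Korhonen~\cite{AAK} take the last approach and report good scaling on Ising grids and other benchmarks. Their analysis covers trees with a single source. With identical positive edge factors, height $H$ and a $q$-relaxed scheduler, they bound the number of updates by $n+O(Hq^2)$, which suggests a running time of about $n/p+O(qH)$ on $p\approx q$ processors. On other trees, relaxation can cost $\Omega(qn)$ updates. They repair this with a priority function tailored to trees, note that it is unclear how to design such functions for general graphs, and leave the analysis of other instances open.

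A bad instance for one schedule says little about whether a better one exists. An algorithm might initialize the messages cleverly, damp the updates, or abandon message passing. It may also choose which of the many $\eps$-fixed points to return. We therefore ask about the task itself: \emph{when belief propagation meets its stopping criterion in linear time, can some parallel algorithm meet it much faster?}

\paragraph{Our contributions.}
Under standard assumptions, the answer is no in the worst case. In the following, a \emph{vertex schedule} repeatedly picks any node with an outgoing message of residual above $\eps$, and updates all messages leaving that node.

\begin{theorem}\label{thm:main}
There are constants $\Delta$, $\alpha_0\in(0,1]$ and $\eps>0$ with the following properties. Let $\I$ be the class of Ising models with maximum degree at most $\Delta$, couplings in $[-\alpha_0,\alpha_0]$ and fields in $[-1,1]$.
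\begin{enumerate}[label=(\alph*)]
\item On every $n$-node model in $\I$, every vertex schedule started from uniform messages reaches an $\eps$-fixed point after $O(n)$ message updates.
\item An $\NC$ algorithm maps any Boolean circuit and input to a model in $\I$ and a node $o$ such that, at every $\eps$-fixed point, the belief of $o$ gives probability at least $0.99$ to the output of the circuit.
\end{enumerate}
In particular, finding an $\eps$-fixed point on $\I$ is $\PP$-complete under $\NC$ reductions.
\end{theorem}

This excludes polylogarithmic depth with polynomial work unless $\NC=\PP$. It leaves room for depth such as $\sqrt n$, which is what the estimate for shallow trees suggests. Our second result addresses every polynomial speedup.

\begin{theorem}\label{thm:tight}
Assume that there are one-way permutations secure against polynomial-size circuits. Suppose that, for some $c>0$, a randomized algorithm with polynomial work and depth $O(n^{1-c})$ finds an $\eps$-fixed point of every model in $\I$ with probability at least $2/3$. Then there is $c'>0$ such that all layered Boolean circuits of depth $T$ and width at most $T^{c'}$ can be evaluated with bounded error, polynomial work and depth $O(T^{1-c'})$.
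\end{theorem}

The conclusion would speed up all long computations with small memory, including the repeated squaring on which time-lock puzzles rely~\cite{RSW}. If it is false and such permutations exist, then the sequential schedule of Theorem~\ref{thm:main}(a) already has the best possible exponent of depth. In particular, no scheduler and priority function can then guarantee time $O(n/p)+\operatorname{poly}(p,\log n)$ for all $p$, since one could take $p$ to be a small power of $n$.

The lower bounds also hold at maximum degree $3$ with larger constant couplings, and for local minima of Ising energies with bounded degree and bounded integer weights (Corollary~\ref{cor:more}).

\paragraph{Proof overview.}
Edges of a Markov random field transmit influence in both directions. When we simulate a circuit, each gate therefore pushes back on its inputs. The usual remedy is to make later gates weaker than earlier ones. With bounded couplings and a constant threshold, the late gates then become too weak to matter. We need to restore the strength of a signal, and we do so in three steps.
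\begin{itemize}
\item We reduce the problem to the design of a sparse energy function whose approximate stationary points all reveal the answer (Section~\ref{sec:weak}).
\item We build an \emph{amplifier} that turns a weak bit into a strong one, provided that it also receives a weak probabilistically checkable proof of that bit (Section~\ref{sec:amp}).
\item To iterate, we must amplify the proof too. We encode the computation as a string in which every bit has a proof made of bits of the same string (Section~\ref{sec:lower}).
\end{itemize}

\section{Preliminaries and Related Work}

\subsection{Belief propagation}

An \emph{Ising model} on a graph with $n$ nodes has variables in $\{-1,1\}$, node factors $\psi_i(x)=e^{\beta_ix}$ and edge factors $\psi_{ij}(x,y)=e^{\alpha_{ij}xy}$. The \emph{fields} $\beta_i$ and \emph{couplings} $\alpha_{ij}$ are rational. We identify the spins $-1,1$ with the bits $0,1$, and write $k\sim i$ for adjacency.

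A normalized message has the form $\mu_{i\to j}(x)=(1+x\nu_{i\to j})/2$ with $\nu_{i\to j}\in(-1,1)$. An update replaces $\nu_{i\to j}$ by
\begin{equation}\label{eq:bp}
\nu'_{i\to j}=\tanh(\alpha_{ij})\,\tanh\Bigl(\beta_i+\sum_{k\sim i,\,k\neq j}\artanh\nu_{k\to i}\Bigr).
\end{equation}
As in~\cite{AAK}, residuals are measured in the $L^2$ norm, so $\res(\mu_{i\to j})=|\nu'_{i\to j}-\nu_{i\to j}|/\sqrt2$. The \emph{belief} of node $i$ gives probability $(1+xm_i)/2$ to spin $x$, where
\[
m_i=\tanh\Bigl(\beta_i+\sum_{k\sim i}\artanh\nu_{k\to i}\Bigr).
\]

\subsection{Parallel computation}

\emph{Work} and \emph{depth} are the number of operations and the parallel time on a PRAM with logarithmic word size. An $\NC$ algorithm has polynomial work and polylogarithmic depth. Evaluating a Boolean circuit is $\PP$-complete~\cite{Ladner}, while linear algebra over $\F_2$ is in $\NC$~\cite{Mulmuley}. All our circuits have fan-in at most two. In a \emph{layered} circuit each gate reads only the preceding layer, and the \emph{width} is the largest size of a layer.

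For every $S$ we fix an expander on $[S]$, namely a multigraph of bounded degree such that
\begin{equation}\label{eq:poincare}
\Dir(x):=\sum_{\text{edges }jk}(x_j-x_k)^2\ \ge\ \sum_{j}(x_j-\bar x)^2\qquad\text{for all }x\in\mathbb R^S .
\end{equation}
Here and below, a bar denotes the average over $[S]$. To obtain such a graph in $\NC$, take the Gabber--Galil expander~\cite{GG} on $\lceil\sqrt S\rceil^2$ vertices, merge its vertices into $S$ groups of size at most four, and repeat every edge a constant number of times.

\subsection{Related work}

\paragraph{Schedules and fixed points.}
Residual scheduling is due to Elidan et al.~\cite{EMK}. Vertex-based variants appear in~\cite{Casado,GLG} and fit the task framework of~\cite{AAK}. Gonzalez et al.~\cite{GLG} bound the parallel time of message passing on chains by the distance that information has to travel. Such bounds do not apply to general parallel algorithms. Fixed points of belief propagation correspond to stationary points of the Bethe free energy~\cite{YFW}, and Shin~\cite{Shin} uses this to approximate one in polynomial time on sparse binary models with bounded parameters.

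\paragraph{Local search.}
Sch\"affer and Yannakakis~\cite{SY} prove $\PP$-completeness for local max-cut and related problems, with degrees or weights that grow with the instance. Fearnley et al.~\cite{FGHS} prove that stationary points of quadratic programs are $\mathsf{CLS}$-complete at exponentially small tolerance. In our setting, degrees, weights and tolerance are all constant.

Balliu et al.~\cite{Balliu} show that local search with constant degrees and finitely many local potentials takes only polylogarithmically many rounds in the LOCAL model, where local computation is free. Thus the local optima of such an instance cannot be forced to carry an arbitrary bit along a long wire. Our construction is consistent with this. Every stage of it contains a constraint system that already determines the state of that stage, and the previous stage only helps to find the solution.

\paragraph{Sources of the techniques.}
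Letting one stage switch on the next is familiar from oracle lower bounds for stationary points~\cite{CDHS}. Driving a front forward by an energy gap is familiar from spatial coupling~\cite{KRU}. The code in Appendix~\ref{app:code} is a locally testable form of the relaxed locally correctable codes of Gur, Ramnarayan and Rothblum~\cite{GRR}, which build on~\cite{BGHSV}. We claim no novelty for it, and include a construction because we need it in $\NC$. Our verifiable chains resemble the verifiable lines of~\cite{BPR,HY}, and our use of garbled circuits~\cite{Yao86} follows the time-lock puzzles of Bitansky et al.~\cite{BGJPVW}. To our knowledge, the amplifier and its combination with such codes are new.

\section{Belief Propagation with Weak Couplings}\label{sec:weak}

For $C\ge1$ and an integer $D$, let $\I(C,D)$ be the class of Ising models with degrees at most $CD$, couplings $|\alpha_{ij}|\le C/D$ and fields $|\beta_i|\le1$. We set $\eps=D^{-3/2}$. In this section $D$ is sufficiently large in terms of $C$, and hidden constants do not depend on $D$ or $n$.

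If all messages satisfy $|\nu_{i\to j}|\le2C/D$, then Taylor expansion gives
\begin{equation}\label{eq:weak}
\nu'_{i\to j}=\alpha_{ij}m_i+O(D^{-2}),\qquad \artanh m_i=\beta_i+\sum_{k\sim i}\nu_{k\to i}+O(D^{-2}).
\end{equation}
By~\eqref{eq:bp}, this applies at every $\eps$-fixed point and at every state reachable from uniform messages.

\subsection{Convergence in linear time}

\begin{lemma}\label{lem:linear}
On $\I(C,D)$, every vertex schedule started from uniform messages stops after $O(Dn)$ node updates.
\end{lemma}

\begin{proof}
Let $\hat m_i$ be the value that $m_i$ had when node $i$ was last updated, or $0$ if it never was. By~\eqref{eq:weak}, we always have $\nu_{i\to j}=\alpha_{ij}\hat m_i+O(D^{-2})$. So if a message leaving $i$ has residual above $\eps$, then $\sigma:=|m_i-\hat m_i|\ge D^{-1/2}/C$. Consider the mean-field free energy
\[
F(\hat m)=\sum_i\Bigl(\int_0^{\hat m_i}\artanh x\,dx-\beta_i\hat m_i\Bigr)-\sum_{\text{edges }ij}\alpha_{ij}\hat m_i\hat m_j .
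\]
Updating $i$ moves $\hat m_i$ to $m_i$. At the new point $\partial_iF=O(1/D)$ by~\eqref{eq:weak}, and $\partial_i^2F\ge1$ everywhere. Hence $F$ decreases by at least $\sigma^2/2-O(\sigma/D)=\Omega(1/D)$. Since $|F|=O(n)$, the lemma follows.
\end{proof}

The proof tolerates errors of $O(D^{-2})$ in the updates, so constant-precision arithmetic suffices.

\subsection{Encoding local energies}

A \emph{local family} is a family of energies $\Phi\colon[0,1]^N\to\mathbb R$, each given as a sum of terms. Every term is one of finitely many fixed $C^1$ functions, applied to some of the variables, and every variable occurs in a bounded number of terms. A point $x$ is \emph{$\delta$-stationary} if, for every variable $v$,
\[
x_v>0\ \Longrightarrow\ \partial_v\Phi(x)\le\delta,\qquad\qquad x_v<1\ \Longrightarrow\ \partial_v\Phi(x)\ge-\delta .
\]
We use the same notion on $[-1,1]^N$, with $-1$ as the lower endpoint.

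\begin{lemma}\label{lem:encode}
For every local family and $\delta>0$ there is $C$ such that the following holds for each sufficiently large fixed $D$. An $\NC$ algorithm maps any $\Phi$ in the family to a model in $\I(C,D)$ with $O(D^2N)$ nodes, including a node $i(v)$ for each variable $v$. For every $\eps$-fixed point of this model, there is a $\delta$-stationary point $x$ of $\Phi$ with $|(1+m_{i(v)})/2-x_v|\le0.01$ for all $v$.
\end{lemma}

\begin{proof}
\emph{Step 1: making the energy quadratic.}
Let $f$ be one of the term functions and let $\xi>0$. We construct a quadratic polynomial $\tilde f(x,y)$, with new variables $y_i\in[0,1]$, and a number $\delta'>0$ such that $\|\nabla_x\tilde f(x,y)-\nabla f(x)\|_\infty\le\xi$ whenever $y$ is $\delta'$-stationary for $\tilde f(x,\cdot)$.

Polynomials are dense in $C^1$ and are spanned by powers of linear forms. It therefore suffices to treat $f(x)=p(s)$, where $p$ is a polynomial and $s$ is a linear form in $x$. Choose $L$ so that $Ls-p'(s)$ is strictly increasing on the range of $s$. Interpolation on a grid $s_1,s_2,\dots$ with small step $\tau$ approximates this function uniformly by
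\[
c_0+\sum_{i\ge1}c_i\clip\bigl((s-s_i)/\tau\bigr),\qquad c_i>0\text{ for }i\ge1,
\]
where $\clip$ is the projection to $[0,1]$. Set
\[
\tilde f=\frac L2s^2-c_0s+\sum_{i\ge1}c_i\Bigl(\frac\tau2y_i^2-y_i(s-s_i)\Bigr).
\]
Stationarity puts $y_i$ within $\delta'/(c_i\tau)$ of $\clip((s-s_i)/\tau)$. So $\partial_s\tilde f=Ls-c_0-\sum_ic_iy_i$ is as close to $p'(s)$ as we wish.

Replace every term of $\Phi$ in this way, with its own new variables and a small enough $\xi$. We obtain a local family of quadratic energies $Q$ whose $\delta'$-stationary points restrict to $\delta$-stationary points of $\Phi$, for some constant $\delta'\le0.01$. After decreasing $\delta'$, we may take the coefficients to be rational, change the domain to a product of intervals $[-1,1]$, and scale so that
\[
Q(x)=-\tfrac12x^{\mathsf T}Jx-h^{\mathsf T}x,\qquad J=J^{\mathsf T},\qquad \sum_u|J_{vu}|\le1,\qquad|h_v|\le1 .
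\]

\emph{Step 2: the Ising model.}
Fix an integer $\theta$ with $1-\tanh(\theta\delta'/2)\le\delta'/4$. Represent each variable $v$ by a group of $D$ nodes with field $0$, and let $i(v)$ be one of them. Whenever $J_{uv}\ne0$, join all pairs of distinct nodes from groups $u$ and $v$ with coupling $\theta J_{uv}/D$. To each node in group $v$, attach $D$ private leaves with coupling $2\theta h_v/D$. Each leaf has a rational field $\beta$ with $|\tanh\beta-1/2|\le1/D$. The model lies in $\I(C,D)$ for a $C$ that does not depend on $D$.

At an $\eps$-fixed point, \eqref{eq:weak} gives $\nu_{i\to j}=\alpha_{ij}m_i+O(D^{-3/2})$, and hence
\[
\artanh m_i=\beta_i+\sum_{k\sim i}\alpha_{ik}m_k+O(D^{-1/2}).
\]
Every leaf thus has $m_i=1/2+O(D^{-1/2})$. Let $x_v$ be the average of $m_i$ over group $v$, and let $g=Jx+h=-\nabla Q(x)$. Every node $i$ in group $v$ then has $m_i=\tanh(\theta g_v)+O(D^{-1/2})$.

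Put $x'_v=\operatorname{sign}(g_v)$ if $|g_v|\ge\delta'/2$, and $x'_v=x_v$ otherwise. For large $D$, both $x_v$ and $m_{i(v)}$ are within $\delta'/2$ of $x'_v$. Passing from $x$ to $x'$ therefore changes each $g_v$ by at most $\delta'/2$. In the first case the sign of $g_v$ is not reversed, and in the second case its absolute value stays at most $\delta'$. So $x'$ is $\delta'$-stationary for $Q$, and Step~1 completes the proof.
\end{proof}

\section{Amplifying Certified Bits}\label{sec:amp}

A \emph{$d$-bounded constraint system} $\Psi$ is a list of $S$ constraints, each on at most three Boolean variables, in which every variable occurs in between $1$ and $d$ constraints. It is \emph{$\gamma$-unsatisfiable} if every assignment violates at least $\gamma S$ constraints. Fix $d\ge1$ and $\gamma\in(0,1]$.

The amplifier for $\Psi$ has $S$ \emph{outputs} $a_j$, some internal variables, and at most $4S$ input \emph{terminals}. There is a terminal $s_j$ for each $j\in[S]$, which receives the bit to be amplified. There is also a terminal $t_u$ for each variable $u$ of $\Psi$, and these receive the proof.

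\begin{lemma}\label{lem:amp}
There are $\delta\in(0,1)$ and a local family of energies $A_\Psi$, constructible in $\NC$ from any $d$-bounded system $\Psi$, with the following properties.
\begin{enumerate}
\item The partial derivative of $A_\Psi$ in any terminal is everywhere at most $1/8$ in absolute value.
\item Let $t$ be Boolean and let all $s_j$ equal $s\in\{0,1\}$. Assume that either $s=1$ and $t$ satisfies $\Psi$, or $s=0$ and $\Psi$ is $\gamma$-unsatisfiable. Let $\ell\in[-1,1]^S$. If the outputs and internal variables are $\delta$-stationary for $A_\Psi+\sum_j\ell_ja_j$, then $a_j=s$ for all $j$.
\end{enumerate}
\end{lemma}

Thus the outputs withstand a total load of $S$, while the total load on the inputs is at most $S/2$.

\subsection{Construction}

An expander ties the outputs together so that they move as one slider, and a constant force pushes this slider towards $0$. On its way from $0$ to $1$, the slider switches on about $M$ copies of $\Psi$, one after another, each with weight $O(1/M)$. A satisfied copy releases energy and pushes the slider forward. A copy is tied to the proof only around the time when it is switched on, so the proof feels a force of only $O(1/M)$. Each copy also has a switch $b_r$, which turns it off if it is far from satisfied.

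Let $M=\lceil480d/\gamma\rceil$, and let $r$ range over $3,\dots,M-3$. Fix a $C^1$ function $\omega\colon\mathbb R\to[0,1]$ that equals $1$ on $[-1,1]$, vanishes outside $(-2,2)$, and is monotone on each side of $0$. Define
\begin{gather*}
\varphi_r(x)=\frac{12}\gamma\int_{-\infty}^x\max\{0,\,1-|M\xi-r|\}\,d\xi,\qquad
\eta_r(x)=\frac{13d}{\gamma M}\,\omega(Mx-r),\\
\rho(x)=6x-\frac\gamma2\sum_r\varphi_r(x).
\end{gather*}
We have $0\le\varphi_r\le12/(\gamma M)$. The following facts hold for $x\in[0,1]$.
\begin{enumerate}[label=(F\arabic*)]
\item If $\varphi_r'(x)>0$ or $\eta_r'(x)>0$, then $\eta_r(x)>d\varphi_r(x)$.
\item If $\varphi_r(x)=0$ then $\varphi_r'(x)=0$, and if $\eta_r(x)=0$ then $\eta_r'(x)=0$.
\item $\rho'(x)\ge0$, $\ 0\le\rho(x)\le30/M$, and $\sum_r\eta_r(x)\le52d/(\gamma M)$.
\item If $x\le1/M$ or $x\ge1-1/M$, then $\rho'(x)=6$ and all $\varphi_r'(x)$ and $\eta_r'(x)$ vanish.
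\end{enumerate}
For (F1), note that $\eta_r$ is at its maximum where $\varphi_r'>0$, and that $\varphi_r=0<\eta_r$ where $\eta_r'>0$. For (F3), the $M-5$ tent functions sum to at most $1$, and at most four of the $\eta_r$ are nonzero at any point.

Let $P_j$ be the multilinear extension of the indicator that constraint $j$ is violated. For each variable $u$ of $\Psi$, fix a constraint $j(u)$ that contains it. The internal variables are $b_r=(b_{r,j})_{j\in[S]}$ and $z_r=(z_{r,u})_u$. For a large constant $K$, set $\delta=1/K$ and
\begin{align*}
A_\Psi={}&\sum_j\bigl(3a_j+(1-2s_j)\rho(a_j)\bigr)+\sum_{r,j}\varphi_r(a_j)\,b_{r,j}\Bigl(P_j(z_r)-\frac\gamma2\Bigr)\\
&+\sum_{r,u}\eta_r(a_{j(u)})\,(z_{r,u}+t_u-2z_{r,u}t_u)+\frac K2\Bigl(\Dir(a)+\sum_r\Dir(b_r)\Bigr).
\end{align*}
For fixed $K$ these energies form a local family. For Boolean $t_u$, the last factor in the third sum equals $|z_{r,u}-t_u|$.

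\subsection{Analysis}

We first record what the expander does.

\begin{claim}\label{cl:rigid}
Let $K\ge1$, and let $x\in[0,1]^S$ be $(1/K)$-stationary for $\frac K2\Dir(x)+\sum_jF_jx_j$, where $|F_j|\le B$. Then, for every $c\in[0,1]$,
\begin{equation}\label{eq:vi}
K\sum_j(x_j-\bar x)^2\le\sum_jF_j(c-x_j)+\frac1K\sum_j|c-x_j| .
\end{equation}
Consequently, $\frac1S\sum_j(x_j-\bar x)^2\le(B+1)^2/K^2$ and $\bar F\,(c-\bar x)\ge-(B^2+B+1)/K$.
\end{claim}

\begin{proof}
By stationarity, the $j$th partial derivative times $c-x_j$ is at least $-|c-x_j|/K$. When we sum over $j$, the expander term contributes $-K\Dir(x)$, and~\eqref{eq:poincare} gives~\eqref{eq:vi}. Taking $c=\bar x$ and applying Cauchy--Schwarz bounds the variance. For the last inequality, write $c-x_j=(c-\bar x)+(\bar x-x_j)$ in the first sum on the right of~\eqref{eq:vi}, and use the variance bound.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:amp}]
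Property (1) follows from (F3) and the choice of $M$. Suppose that property (2) fails for arbitrarily large $K$. Take a sequence of counterexamples with $K\to\infty$, in which $\Psi$, $S$, $t$ and $\ell$ may vary. Passing to a subsequence, assume that $s$ is constant, $\bar a\to a^*$, and $\bar b_r\to b_r^*$ for each $r$. All limits below are along this sequence.

\emph{Averaging.}
Apart from the expander terms, the derivative in $b_{r,j}$ is $\varphi_r(a_j)(P_j(z_r)-\gamma/2)$, and the derivative in $a_j$ is
\[
F_j=3+\ell_j+(1-2s)\rho'(a_j)+\sum_r\varphi_r'(a_j)b_{r,j}\Bigl(P_j(z_r)-\frac\gamma2\Bigr)+\sum_r\eta_r'(a_j)\!\!\sum_{u:\,j(u)=j}\!\!|z_{r,u}-t_u| .
\]
Both are bounded by a constant $B$ that depends only on $d$, $\gamma$ and $\omega$. So Claim~\ref{cl:rigid} applies to $a$ and to each $b_r$. By Chebyshev's inequality, all but $o(S)$ indices $j$ have $a_j=a^*+o(1)$ and $b_{r,j}=b_r^*+o(1)$ for all $r$, uniformly in $j$. Put
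\[
p_r=\frac1S\sum_jP_j(z_r),\qquad e_r=\frac1S\sum_u|z_{r,u}-t_u| .
\]
The average derivative in $b_r$ is then $\varphi_r(a^*)(p_r-\gamma/2)+o(1)$, and
\begin{equation}\label{eq:force}
\bar F=3+\bar\ell+(1-2s)\rho'(a^*)+\sum_r\varphi_r'(a^*)b_r^*\Bigl(p_r-\frac\gamma2\Bigr)+\sum_r\eta_r'(a^*)e_r+o(1).
\end{equation}
Since $|\partial_uP_j|\le1$, stationarity forces $z_{r,u}=t_u$ whenever $\eta_r(a_{j(u)})>\sum_{j\ni u}\varphi_r(a_j)b_{r,j}+1/K$. Only $o(S)$ variables occur in an exceptional constraint, so
\begin{equation}\label{eq:pin}
\eta_r(a^*)>d\,\varphi_r(a^*)\,b_r^*\quad\Longrightarrow\quad e_r\to0 .
\end{equation}

\emph{Satisfied case: $s=1$.}
Suppose that $\varphi_r'(a^*)>0$. Then $e_r\to0$ by (F1) and~\eqref{eq:pin}. As $t$ satisfies $\Psi$, we get $p_r\le de_r\to0$. By (F2), the average derivative in $b_r$ has a negative limit, so Claim~\ref{cl:rigid} with $c=1$ gives $b_r^*=1$. Next, if $\eta_r'(a^*)>0$, then again $e_r\to0$. So the last sum in~\eqref{eq:force} is at most $o(1)$. Altogether,
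\[
\bar F\le4-\rho'(a^*)-\frac\gamma2\sum_r\varphi_r'(a^*)+o(1)=-2+o(1).
\]
Claim~\ref{cl:rigid} with $c=1$ gives $a^*=1$.

\emph{Unsatisfiable case: $s=0$.}
The number $p_r$ is the expected fraction of violated constraints when $z_r$ is rounded independently, so $p_r\ge\gamma$. If $\varphi_r(a^*)>0$, the average derivative in $b_r$ stays above a positive constant, and Claim~\ref{cl:rigid} with $c=0$ gives $b_r^*=0$. Hence $\varphi_r(a^*)b_r^*=0$ for all $r$, and by (F2) also $\varphi_r'(a^*)b_r^*=0$. Now either $\eta_r(a^*)>0$ and $e_r\to0$ by~\eqref{eq:pin}, or $\eta_r'(a^*)=0$ by (F2). Both sums in~\eqref{eq:force} tend to zero. So $\bar F\ge2-o(1)$, and $a^*=0$.

\emph{From the average to every output.}
Let $f_j=|a_j-s|$. In both cases $\bar f\to0$. If $f_j\le1/M$, then (F4) gives $F_j=3+\ell_j+6(1-2s)$, and so $F_j(s-a_j)\le-2f_j$. Inequality~\eqref{eq:vi} with $c=s$ yields
\[
K\sum_j(f_j-\bar f)^2\le(B+1)\sum_{j:\,f_j>1/M}f_j\ -\sum_{j:\,f_j\le1/M}f_j .
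\]
Once $\bar f\le1/(2M)$, every $f_j>1/M$ satisfies $(f_j-\bar f)^2\ge f_j/(4M)$. Once also $K>4M(B+1)$, the inequality forces $f_j=0$ for all $j$. This contradicts the choice of the counterexamples.
\end{proof}

\paragraph{Discussion.}
The lemma promises nothing when $s=0$ and $\Psi$ is satisfiable. The amplifier can strengthen only a bit whose value is already determined by $\Psi$. In return, its outputs are exactly Boolean, so errors do not accumulate along an arbitrarily long sequence of amplifiers.

\section{Lower Bounds for Parallel Belief Propagation}\label{sec:lower}

\subsection{Strings that certify their own bits}

A \emph{test} is a distribution over Boolean constraints on at most three bits. It is sampled with logarithmically many random bits, and is given as the list of its outcomes. It \emph{rejects} a string if the sampled constraint is violated. The following lemma is proved in Appendix~\ref{app:code}.

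\begin{lemma}\label{lem:code}
There is $\gamma_0>0$ such that, given a subspace $Y\subseteq\F_2^L$, an $\NC$ algorithm constructs a linear map $\Enc\colon Y\to\F_2^N$ with $N=L^{O(1)}$ and tests $\T_1,\dots,\T_N$ such that:
\begin{enumerate}[label=(C\arabic*)]
\item every coordinate of $y$ appears at a designated position of $\Enc(y)$;
\item no test rejects any $\Enc(y)$;
\item for every word $z$ there is $y\in Y$ such that, for all $i$ with $z_i\neq\Enc(y)_i$, the test $\T_i$ rejects $z$ with probability at least $\gamma_0$.
\end{enumerate}
\end{lemma}

We also use a standard binary code. For a field $\F$ of characteristic two with $|\F|\ge2m$, let
\begin{equation}\label{eq:C}
\mathsf C(x_0,\dots,x_m)=\Bigl(\Tr\Bigl(\zeta\sum_jx_j\xi^j\Bigr)\Bigr)_{\xi,\zeta\in\F},
\end{equation}
where $\Tr\colon\F\to\F_2$ is the trace. This map is $\F_2$-linear and has relative distance at least $1/4$.

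\begin{lemma}\label{lem:cert}
There are constants $d,\gamma$ and an $\NC$ algorithm with the following behavior. Its input is a system $\Sigma$ of at most $k$ quadratic equations over $\F_2$ in at most $k$ variables. It outputs polynomials $\pi_1,\dots,\pi_N$ of degree at most two, among them all the variables. It also outputs $d$-bounded systems $\Psi_1,\dots,\Psi_N$ whose variables carry labels from $[N]$. If $\Sigma$ has a unique solution $w^*$ and $z_i^*=\pi_i(w^*)$, then for every $i$:
\begin{itemize}
\item if $z_i^*=1$, then $\Psi_i$ is satisfied by giving each variable with label $j$ the value $z_j^*$;
\item if $z_i^*=0$, then $\Psi_i$ is $\gamma$-unsatisfiable.
\end{itemize}
\end{lemma}

\begin{proof}
Write $\Sigma$ as $\Lambda(w,ww^{\mathsf T})=c$ with $\Lambda$ linear. Let $G$ and $G'$ be generator matrices of suitable dimensions for codes~\eqref{eq:C} restricted to binary messages. Let $Y$ be the space of all vectors
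\[
y=\bigl(w,\ Gw,\ GXG^{\mathsf T},\ G'\Lambda(w,X)\bigr),
\]
where $w$ is any vector and $X$ any square matrix. Let $y^*$ correspond to $w=w^*$ and $X=w^*w^{*\mathsf T}$.

Define a test $\T_0$ on $y$ that checks, with equal probability and for random indices $a,b$, either $(GXG^{\mathsf T})_{ab}=(Gw)_a(Gw)_b$ or $(G'\Lambda(w,X))_a=(G'c)_a$. It never rejects $y^*$. If $X\ne ww^{\mathsf T}$, the first check fails with probability at least $1/16$. If $X=ww^{\mathsf T}$ and $w\neq w^*$, the second fails with probability at least $1/4$. So $\T_0$ rejects every $y\in Y\setminus\{y^*\}$ with probability at least $1/32$.

Apply Lemma~\ref{lem:code} to $Y$, and let $\pi_i(w)$ be $\Enc(y)_i$ with $X=ww^{\mathsf T}$. Regard $\T_0$ as a test on the designated positions. Let $\Psi_i$ be the list of outcomes of the test that does one of the following, each with probability $1/4$:
\begin{enumerate}
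\item check that $z_i=1$;
\item run $\T_i$;
\item run $\T_0$;
\item draw a constraint from $\T_0$, choose one of its positions $j$, each with probability at least $1/4$, and run $\T_j$.
\end{enumerate}
If $z_i^*=1$, then $z^*$ satisfies $\Psi_i$. Suppose that $z_i^*=0$, take any $z$, and let $y$ be given by (C3). If $y=y^*$, then either (1) rejects, or (2) rejects with probability at least $\gamma_0$. If $y\ne y^*$, then each constraint of $\T_0$ violated by $y$ is either violated by $z$ or reads a position where $z$ differs from $\Enc(y)$. In all cases $z$ violates at least a $\gamma_0/512$ fraction of $\Psi_i$.

Finally, we bound the occurrences as in~\cite{PY}. Replace each variable $z_j$ of $\Psi_i$ by one copy per occurrence, label the copies with $j$, and put equality constraints on the edges of an expander over them. The number of constraints grows by a constant factor. By~\eqref{eq:poincare}, if $e$ copies disagree with the majority, then at least $e/2$ equalities fail. Comparing with the majority assignment shows that the fraction of violated constraints drops by at most a constant factor.
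\end{proof}

\subsection{Verifiable chains}

A \emph{chain} of length $T$ and size $k\ge2$ consists of systems $\Sigma_1,\dots,\Sigma_T$ as in Lemma~\ref{lem:cert}, together with rules that define assignments $w^1,\dots,w^T$ to their variables. The vector $w^1$ is given explicitly. For $\tau>1$, each bit of $w^\tau$ is a given function of at most two bits of $w^{\tau-1}$. The chain is \emph{verifiable} if $w^\tau$ is the unique solution of $\Sigma_\tau$ for every $\tau$. Its \emph{value} is a designated bit of $w^T$.

\begin{theorem}\label{thm:chain}
There are a local family, a constant $\delta>0$ and an $\NC$ algorithm that maps any chain to an energy $\Phi$ in the family, with at most $Tk^{O(1)}$ variables and one distinguished variable. If the chain is verifiable, this variable equals the value of the chain at every $\delta$-stationary point of $\Phi$.
\end{theorem}

\begin{proof}
Take $d,\gamma$ from Lemma~\ref{lem:cert} and $\delta$ from Lemma~\ref{lem:amp}.

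\emph{Gates.}
For a Boolean function $f$ of two bits, with multilinear extension $\tilde f$, a \emph{gate} has one output $x$, eight terminals, and energy
\[
\frac x2\sum_{r=1}^4\bigl(1-2\tilde f(t_r,t_r')\bigr).
\]
The derivative in each terminal is at most $1$ in absolute value. If all four pairs of terminals carry the same pair of bits, the derivative in $x$ is $\pm2$. Stationarity then forces $x$ to be the value of $f$, under any additional load in $[-1,1]$. For functions of fewer bits, including constants, we omit the unused terminals.

\emph{Networks.}
Call the outputs of gates and amplifiers \emph{ports}. We connect these components acyclically by identifying each terminal with an earlier port. A port may feed either one gate terminal or up to eight amplifier terminals. Let $\Phi$ be the sum of all energies. At every point, later components contribute a number in $[-1,1]$ to the derivative of $\Phi$ in a port. Suppose that the intended inputs of every amplifier satisfy the assumption of Lemma~\ref{lem:amp}(2). Induction in topological order then shows that, at any $\delta$-stationary point, every port has its intended Boolean value.

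\emph{One stage.}
Apply Lemma~\ref{lem:cert} to $\Sigma_\tau$. This defines a string $z^*$ that contains $w^\tau$, and systems $\Psi_i$ with $S_i$ constraints. Let $Z=k^{O(1)}$ be an integer bound on $N+\sum_iS_i$ that holds for all $\tau$. Each bit of $z^*$ is a quadratic polynomial in $w^\tau$, so it has a formula of depth at most $h=O(\log k)$ in the bits of $w^{\tau-1}$. Put $W=2Z\cdot8^h$. Stage $\tau$ receives $W$ ports for each bit of $w^{\tau-1}$, and must supply $W$ ports for each bit of $w^\tau$. The first stage uses constant gates in place of its inputs.

We build the stage backwards. Suppose that $R_i$ ports carrying $z_i^*$ are required, and let $R=\sum_iR_i$. Initially $R\le kW$. Supply these ports by $\lceil R_i/S_i\rceil$ amplifiers for $\Psi_i$. Their terminals $s_j$ ask for $z_i^*$, and each terminal $t_u$ asks for the bit of $z^*$ named by the label of $u$. If the chain is verifiable, then by Lemma~\ref{lem:cert} these inputs satisfy the assumption of Lemma~\ref{lem:amp}(2).

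The new amplifiers have at most $4(R+\sum_iS_i)$ terminals, all asking for bits of $z^*$. Eight terminals that ask for the same bit can share a port. The new total requirement is therefore at most
\[
\frac48\Bigl(R+\sum_iS_i\Bigr)+N\le\frac R2+Z .
\]
After $O(\log k)$ such layers it is at most $2Z$. Supply each remaining port by a tree of gates that evaluates its formula, with a separate subtree for every terminal. Each tree uses at most $8^h$ ports of the previous stage, so at most $W$ are used in total.

Each stage has size $k^{O(1)}$ and is built by $O(\log k)$ rounds of counting. Since $W$ does not depend on $\tau$, all stages can be built in parallel. The distinguished variable is a port for the designated bit of $w^T$.
\end{proof}

Apply Lemma~\ref{lem:encode} to this family to obtain $C$. Fix $D\ge C$ large enough for Lemmas~\ref{lem:linear} and~\ref{lem:encode}, and set $\I=\I(C,D)$ and $\eps=D^{-3/2}$.

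\begin{proof}[Proof of Theorem~\ref{thm:main}]
Part (a) is Lemma~\ref{lem:linear}. For part (b), treat the input bits as constant gates and list all gates in topological order. Let $\Sigma_\tau$ consist of the defining equations of the first $\tau$ gates. These are quadratic over $\F_2$, and their only solution is the vector $w^\tau$ of gate values. This is a verifiable chain whose value is the output of the circuit. Apply Theorem~\ref{thm:chain} and Lemma~\ref{lem:encode}.
\end{proof}

\subsection{Excluding polynomial speedups}

The chain above remembers the whole history of the computation, which makes the model polynomially larger than the circuit. To keep its size close to $T$, we must recognize the correct state of a layer without its history. We use cryptographic tags for this.

\begin{proof}[Proof of Theorem~\ref{thm:tight}]
We may assume that $c<1$. Let $c'>0$ be a small constant and $\lambda=2\lceil T^{c'}\rceil$. A one-way permutation yields a pseudorandom generator with $\lambda$-bit seeds and any desired polynomial output length, whose first $\lambda$ output bits determine the seed~\cite{BM,Yao82,GL}. Call the first $2\lambda$ output bits the \emph{tag} of the seed, and split the rest into $8\lambda$ \emph{pads} of $\lambda$ bits each.

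\emph{Garbling.}
For each gate $g$, including the inputs, and each bit $b$, draw a uniform seed $\key_{g,b}$. Call it \emph{active} if $g$ evaluates to $b$. Publish the following data:
\begin{itemize}
\item the tag of every $\key_{g,b}$, indexed by $(g,b)$;
\item the value and the active key of every input;
\item for each other gate $g$ with predecessors $g_1,g_2$, and each pair $(b_1,b_2)$ on which $g$ returns $b$, a \emph{row} equal to the exclusive or of $\key_{g,b}$, a pad of $\key_{g_1,b_1}$ and a pad of $\key_{g_2,b_2}$.
\end{itemize}
We give every such gate exactly two predecessors, and use no pad twice. The data can be generated in parallel without evaluating the circuit.

\emph{The chain.}
Let $y_\tau$ list the values and active keys in layer $\tau$. Using the published rows, a circuit $U_\tau$ of size $\lambda^{O(1)}$ computes $y_\tau$ from $y_{\tau-1}$. A circuit $V_\tau$ of size $\lambda^{O(1)}$ takes a bit $b$ and a seed for each gate $g$ in the layer, and checks that the seed has the tag published for $(g,b)$.

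Start with equations that fix $y_0$. To advance to layer $\tau$, append the gates of $U_\tau$ and then of $V_\tau$, one at a time, with their defining equations. Then pass to the system that contains only the inputs and gates of $V_\tau$, the equations of these gates, and the equation that $V_\tau$ accepts. This gives a chain of length $T\lambda^{O(1)}$ and size $\lambda^{O(1)}$ whose value is the output of the circuit. It is verifiable if each $V_\tau$ accepts only $y_\tau$.

Let $\mathcal A$ be the algorithm that takes the published data, builds this chain, applies Theorem~\ref{thm:chain} and Lemma~\ref{lem:encode}, runs the assumed solver, and reads the belief of the distinguished node. The model lies in $\I$ whether or not the chain is verifiable.

\emph{Correctness.}
The real chain is not verifiable, since $V_\tau$ also accepts inactive keys. Consider an ideal experiment in which the generator output of every inactive key is replaced by an independent uniform string. The circuits $U_\tau$ still work, as they use only pads of active keys. A uniform tag belongs to some seed with probability at most $2^{-\lambda}$, and an active tag determines its seed. So with probability $1-o(1)$ the chain is verifiable, and $\mathcal A$ is correct with probability at least $2/3-o(1)$.

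To compare the experiments, replace the generator outputs one inactive key at a time, in topological order. Apart from being a seed, an inactive $\key_{g,b}$ occurs only in rows of $g$ with result $b$. Each such row includes a pad of an inactive key of a predecessor. That pad is already uniform and is used nowhere else, so these rows are uniform and independent of all other data. Distinguishing consecutive experiments therefore breaks the generator. There are polynomially many steps in $\lambda$, and $\mathcal A$ has polynomial work in $\lambda$. Security against circuits now implies that $\mathcal A$ is correct on real data with probability at least $2/3-o(1)$, uniformly over the circuit being evaluated. A majority of independent parallel runs gives bounded error.

\emph{Depth.}
For a constant $c_1$ that does not depend on $c'$, the model has at most $T\lambda^{c_1}$ nodes and is built in depth $\lambda^{c_1}\log^{O(1)}T$. The solver takes depth $O((T\lambda^{c_1})^{1-c})$. For small enough $c'$, both are $O(T^{1-c'})$.
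\end{proof}

\subsection{Degree three and local search}

\begin{corollary}\label{cor:more}
For suitable constants $J_0$, $\Delta_0$ and $\eps_0>0$, each of the following problems is $\PP$-hard under $\NC$ reductions, and Theorem~\ref{thm:tight} also holds for it.
\begin{enumerate}
\item Find an $\eps_0$-fixed point of an Ising model with maximum degree $3$ and parameters in $[-J_0,J_0]$.
\item Given an Ising model with maximum degree at most $\Delta_0$ and integer parameters in $[-J_0,J_0]$, find a configuration whose probability cannot be increased by flipping one spin.
\end{enumerate}
\end{corollary}

\begin{proof}
Both reductions below increase the size by a constant factor.

For (1), take a model in $\I$ and replace each non-isolated node by a path with one node per incident edge. Give the path edges coupling $J_0$, and put the original field on one node of the path. At an $\eps_0$-fixed point with small $\eps_0$, the messages on the original edges have $|\nu|\le0.9$. By induction along a path, $\artanh\nu$ on a path edge equals the sum of the field and of the values $\artanh\nu$ entering the path behind it, up to an error. Paths have length at most $\Delta$, so this error tends to zero uniformly as $J_0\to\infty$ and $\eps_0\to0$. For suitable constants, the messages on the original edges therefore form an $\eps$-fixed point of the original model.

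For (2), apply Step~1 of Lemma~\ref{lem:encode} to the energy from Theorem~\ref{thm:chain}. In the resulting $Q$, substitute for each $x_v$ the average of $D'$ spins. A flip changes $x_v$ by $\pm2/D'$ and changes $Q$ by $\pm(2/D')\partial_vQ-2J_{vv}/D'^2$. So every local minimum under flips gives a $(1/D')$-stationary point of $Q$. Take $D'\ge1/\delta'$ and clear denominators.
\end{proof}

Problem (2) is a local potential problem in the sense of~\cite{Balliu}. It is thus solvable in linear sequential time and in polylogarithmically many LOCAL rounds, but not in $\NC$ unless $\NC=\PP$.

\section{Discussion}

Bounded degree, weak couplings, a constant threshold and linear sequential running time do not together guarantee that belief propagation can be parallelized, under the assumptions of Theorems~\ref{thm:main} and~\ref{thm:tight}. A scalability theorem for relaxed scheduling on graphs with cycles will need further hypotheses on the model, or a different stopping rule.

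Our constants are not optimized, and the results make no claim about grids or about a particular threshold such as $10^{-5}$. The proof also needs \emph{every} residual to be small, so it does not cover stopping rules based on the average residual. The lower bounds apply to all algorithms, but the linear upper bound is proved only for vertex schedules.

Two directions seem natural. The first is to determine the parallel complexity on grids, which cannot contain the expanders used by the amplifier. The second is to remove the one-way permutations from Theorem~\ref{thm:tight}.

\appendix

\section{Construction of the Code}\label{app:code}

We prove Lemma~\ref{lem:code} using sum-check polynomials~\cite{LFKN} and composition~\cite{AS,ALMSS}. We rely on two published results.
\begin{itemize}
\item \emph{Linearity test}~\cite{BLR,BCHKS}. For $f\colon\F_2^m\to\F_2$, the probability that $f(x)+f(x')\ne f(x+x')$ is at least the relative distance from $f$ to the nearest linear function.
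\item \emph{Low-degree test}~\cite{ALMSS,FS}. There are absolute constants $\kappa_0,c_0>0$ such that the following holds for $\kappa\le\kappa_0$ and any finite field with $|\F|\ge c_0g^3$. Let $f\colon\F^m\to\F$, and let $p_{x,x'}$ be univariate polynomials of degree at most $g$ with $\Pr_{x,x',\xi}[p_{x,x'}(\xi)\ne f(x+\xi x')]\le\kappa$. Then $f$ is within relative distance $2\kappa$ of a polynomial of total degree at most $g$.
\end{itemize}

A \emph{$(k,\gamma)$-scheme} for $Y$ is a version of Lemma~\ref{lem:code} with longer symbols. It has subspaces $Y_1,\dots,Y_N$, each consisting of binary strings of some length at most $k$. A \emph{word} is an element $z\in\prod_iY_i$, and $z_i$ is its $i$th \emph{block}. There are a linear map $\Enc\colon Y\to\prod_iY_i$ and a test $\T_i$ for each block. Constraints still read at most three bits, and (C1)--(C3) hold with $\gamma$ in place of $\gamma_0$.

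\subsection{Composition and the Hadamard code}

\begin{claim}\label{cl:compose}
A $(k,\gamma)$-scheme for $Y$ and $(k',\gamma')$-schemes for all its spaces $Y_i$ give a $(k',\gamma\gamma'/16)$-scheme for $Y$.
\end{claim}

\begin{proof}
Encode every outer block with its inner scheme. Each outer bit then has a designated position. The test for an inner block of the outer block $i$ runs its inner test with probability $1/2$. Otherwise it draws a constraint from $\T_i$ and does one of two things with equal probability. It either applies the constraint to the designated positions, or picks one of these positions, each with probability at least $1/4$, and runs the inner test of the block containing it.

Properties (C1) and (C2) are clear. Given a word, the inner (C3) gives an outer word $z$, and the outer (C3) gives $y$. Consider an inner block of $i$ that disagrees with the encoding of $y$. If it disagrees with the encoding of $z_i$, its inner test rejects with probability at least $\gamma'$. Otherwise $z_i\neq\Enc(y)_i$, so $z$ violates the drawn constraint with probability at least $\gamma$. In that event, either the designated positions violate it too, or one of them lies in a block that disagrees with the inner encoding of $z$. The rejection probability is at least $\frac12\cdot\gamma\cdot\frac12\cdot\frac14\cdot\gamma'$.
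\end{proof}

\begin{claim}\label{cl:hadamard}
Every $Y\subseteq\F_2^L$ has a $(1,1/8)$-scheme of size $2^{O(L)}$ in which every $Y_i$ is $\F_2$.
\end{claim}

\begin{proof}
Use one bit for each linear functional $a$ on $Y$, with $\Enc(y)_a=a(y)$. For random functionals $b,b'$, the test $\T_a$ checks either $z_b+z_{b'}=z_{b+b'}$ or $z_a=z_b+z_{a+b}$, with equal probability. If $z$ has distance at least $1/4$ from every encoding, the first check fails with probability at least $1/4$. Otherwise let $\Enc(y)$ be the nearest encoding. If $z_a\neq a(y)$, the second check fails with probability at least $1/2$.
\end{proof}

\subsection{Shortening the blocks}

\begin{claim}\label{cl:rm}
For an absolute constant $\gamma_1>0$, every $Y\subseteq\F_2^L$ has a $(\log^{O(1)}L,\gamma_1)$-scheme of size $L^{O(1)}$.
\end{claim}

\begin{proof}
By padding with zeros, assume that $L$ exceeds a large constant. Put
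\[
h=\lceil\log_2L\rceil,\qquad m=\lceil\log L/\log h\rceil,\qquad g=4mh,\qquad r=mh+2 .
\]
Let $\F$ be the smallest field of characteristic two with at least $\max\{c_0,100\}\,g^3$ elements. Then $|\F|=\log^{O(1)}L$ and $|\F|^m=L^{O(1)}$. Fix $H\subseteq\F$ of size $h$, and pad so that $Y\subseteq\F_2^{H^m}$. The \emph{extension} of a function on a power of $H$ is the polynomial of individual degrees below $h$ that agrees with it. Let $\Pi$ be the matrix of a linear projection onto $Y$, and let $\hat\Pi(u,v)$ be its extension.

\emph{Identities.}
For a function $f=(f_0,\dots,f_m)\colon\F^m\times\F^m\to\F^{m+1}$, consider
\begin{equation}\label{eq:ident}
f_m(u,v)=\hat\Pi(u,v)\,f_0(v,u)^2,\qquad f_{j-1}(u,v)=\sum_{c\in H}f_j(u,v[j\gets c])\quad(1\le j\le m),
\end{equation}
where $v[j\gets c]$ is $v$ with its $j$th coordinate replaced by $c$. These identities are $\F_2$-linear in $f$. At a point $x=(u,v)$ they read $f$ at a list of $r$ points.

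Suppose that they hold everywhere. Then $f_0(u,v)=A(u)$ does not depend on $v$, and
\[
A(u)=\sum_{v\in H^m}\hat\Pi(u,v)A(v)^2 .
\]
Let $y$ be the restriction of $A$ to $H^m$ and let $y^{(2)}$ be its coordinatewise square. We have $y=\Pi y^{(2)}$, so $\Pi y=y$. Squaring the last equation gives $\Pi y^{(2)}=y^{(2)}$. Hence $y=y^{(2)}$, which shows that $y$ is binary and lies in $Y$. Moreover $A$ is its extension, and $A$ determines $f$. Conversely, the extension of any $y\in Y$ defines a solution $f^y$ of~\eqref{eq:ident}. This solution is $\F_2$-linear in $y$ and has total degree at most $g$.

\emph{Blocks.}
Fix distinct $\xi_0,\dots,\xi_r\in\F$. Each pair $x,x'\in\F^{2m}$ defines a \emph{line} $\Gamma(\xi)=x+\xi x'$. It also defines a \emph{curve} $\Gamma$ of degree at most $r$, for which $\Gamma(\xi_0)=x'$ and $\Gamma(\xi_1),\dots,\Gamma(\xi_r)$ are the points read by~\eqref{eq:ident} at $x$. With $\mathsf C$ from~\eqref{eq:C}, we use the following blocks.
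\begin{itemize}
\item For each point $x$, a string $\mathsf C(f(x))$, where $f(x)\in\F^{m+1}$ is arbitrary.
\item For each line, a string $(\mathsf C(p(\xi)))_{\xi\in\F}$, where $p$ is a tuple of $m+1$ polynomials of degree at most $g$.
\item For each curve, a string of the same form, where $p$ has degree at most $rg$ and the values $p(\xi_1),\dots,p(\xi_r)$ satisfy~\eqref{eq:ident} at $x$.
\end{itemize}
The allowed values of each block form a subspace of strings of length at most $|\F|^3$. The encoding of $y$ takes $f=f^y$ and $p=f^y\circ\Gamma$. The coordinate $y_u=f_0^y(u,0)$ is the bit of $\mathsf C(f^y(u,0))$ with index $(0,\zeta)$, for any fixed $\zeta$ of trace one. This gives (C1).

\emph{Tests.}
To \emph{compare} $\Gamma$ at $\xi$, check that $\mathsf C(p(\xi))$ and the block of the point $\Gamma(\xi)$ agree at a random index. If $p(\xi)\neq f(\Gamma(\xi))$, this rejects with probability at least $1/4$. All choices below are uniform.
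\begin{itemize}
\item The \emph{global test} picks $x,x',\xi$, and compares either the line or the curve of $(x,x')$ at $\xi$.
\item The \emph{local test of a point} $x$ picks $x',\xi$, and compares the line of $(x,x')$ either at $0$ or at $\xi$.
\item The \emph{local test of a line or curve} $\Gamma$ picks $\xi$, and either compares $\Gamma$ at $\xi$ or runs the local test of $\Gamma(\xi)$.
\end{itemize}
The test of a block runs the global test or its local test with equal probability. Property (C2) is clear.

\emph{Decoding.}
Fix a word with point values $f$, and let $\kappa=\min\{\kappa_0,1/100\}$. If the global test rejects with probability above $\kappa/8$, then (C3) holds for any $y$ with $\gamma_1=\kappa/16$. So assume otherwise. Then $\Pr[p(\xi)\ne f(\Gamma(\xi))]\le\kappa$ for lines, and also for curves.

For each $c\in\F^{m+1}$, the low-degree test gives a polynomial $\hat f_c$ of degree at most $g$ within distance $2\kappa$ of $c\cdot f$. For $a\in\F$, the polynomials $\hat f_{c+ac'}$ and $\hat f_c+a\hat f_{c'}$ are within distance $6\kappa$, so they are equal. Hence $\hat f_c=c\cdot\hat f$ for a tuple $\hat f$ of degree at most $g$. Averaging over $c$ shows that $f$ and $\hat f$ differ on at most a $4\kappa$ fraction of the points.

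On a random curve, $\Gamma(\xi)$ is uniform unless $\xi\in\{\xi_1,\dots,\xi_r\}$. Therefore
\[
\Pr\bigl[p(\xi)\neq\hat f(\Gamma(\xi))\bigr]\le5\kappa+r/|\F|\le1/10 .
\]
Distinct tuples of degree at most $rg$ differ on at least half of $\F$, so $p=\hat f\circ\Gamma$ for at least $4/5$ of the curves. Thus $\hat f$ satisfies~\eqref{eq:ident} on at least $4/5$ of the points. Each identity is a polynomial equation of degree at most $3g$, so by the Schwartz--Zippel lemma it holds everywhere. We conclude that $\hat f=f^y$ for some $y\in Y$.

\emph{Wrong blocks.}
Suppose that $f(x)\ne\hat f(x)$. For a line through $x$, either $p(0)\ne f(x)$, or $p$ differs from $\hat f\circ\Gamma$ on at least half of $\F$. Also $f(\Gamma(\xi))\ne\hat f(\Gamma(\xi))$ has probability at most $4\kappa+1/|\F|\le1/4$. So with probability at least $1/4$, one of the two comparisons involves unequal values. The local test of $x$ therefore rejects with probability at least $1/32$.

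Finally, suppose that a line or curve has $p\ne\hat f\circ\Gamma$. For at least half of the $\xi$, either $p(\xi)\ne f(\Gamma(\xi))$ or $f(\Gamma(\xi))\ne\hat f(\Gamma(\xi))$. Its local test therefore rejects with probability at least $1/128$. This proves (C3) with $\gamma_1=\kappa/16$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:code}]
Apply Claim~\ref{cl:rm} to $Y$, apply it again to each block space, and compose by Claim~\ref{cl:compose}. The blocks now have length $(\log\log L)^{O(1)}=O(\log L)$. A final composition with Claim~\ref{cl:hadamard} gives one-bit blocks with $Y_i=\F_2$, polynomial size and a constant $\gamma_0$. Every test uses $O(\log L)$ random bits. The construction consists of enumeration over polynomial-size sets, arithmetic in fields of polylogarithmic size, and linear algebra over $\F_2$, all of which are in $\NC$.
\end{proof}

\end{document}
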